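# Generator-free sample size bounds for Kendall's tau and agglomerative clustering in fully nested Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a nesting condition, agglomerative clustering of the population Kendall correlation matrix returns the structure of a binary hierarchical Archimedean copula whose forks have distinct Kendall's taus. We determine how far this extends to samples from fully nested copulas with completely monotone generators satisfying the sufficient nesting condition. In dimension $d$, single, complete and average linkage fail with probability tending to one if there are at most $cd^2/\log d$ observations, *however the generators are chosen*. Suitable Gumbel generators attain this order. The barrier belongs to the method: for the most favourable generators, the best rank-based estimator that knows them needs a sample of order exactly $d$.

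**Keywords:** structure determination, agglomerative clustering, Kendall's tau, nested Archimedean copula, sample complexity

**MSC:** 62H05, 62H30

## 1 Introduction

A hierarchical Archimedean copula (HAC) is specified by a tree and one generator for each fork of the tree. In applications, the tree is usually unknown. It can be estimated by recursive fitting [13], from trivariate margins [17] or by penalization [14], and hypotheses about it can be tested [15]. A simple approach that performs well in simulations [19] is *tau-clustering*, that is, agglomerative clustering of the sample Kendall correlation matrix [5].

Górecki, Hofert and Holeňa [6] justified this approach at the population level. For a binary HAC that satisfies the sufficient nesting condition and has distinct Kendall's taus at its forks, every linkage returns the true tree, however deep it is. Their theorem does not say what sample size is needed. Estimated trees are reported to be unstable in high dimensions [12], but we are not aware of a matching lower bound.

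Finite-sample results on agglomerative clustering in other models are stated in terms of a given separation between levels [4, 7], or concern a particular difficult tree model [9]. For HACs, poorly separated generators obviously make the problem hard. We ask whether *well chosen* generators can make it easy. The question is natural here because generators are arbitrary functions subject to the nesting condition, and the variance of the sample Kendall's tau vanishes as dependence becomes perfect.

We answer it for fully nested copulas with completely monotone generators satisfying the sufficient nesting condition. The table gives the order of the smallest sample size at which *some* such copula in dimension $d$ is recovered with probability at least $1/2$.

| Method | Necessary for all generators | Sufficient for some Gumbel generators |
|---|---|---|
| Tau-clustering with single, complete or average linkage | $d^2/\log d$ (Theorem 2) | $d^2/\log d$ (Theorem 3) |
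| Best rank-based estimator that knows the generators | $d$ (Theorem 1) | $d$ (Theorem 4) |

Thus tau-clustering resolves at most order $\sqrt{n\log n}$ fully nested levels from $n$ observations, whereas the ranks can carry order $n$ levels.

The main tool is an anti-concentration inequality for the Kendall distance from one column of the sample to the nearest of several others. It is uniform over all generators. Its proof perturbs the sample at a small cost in likelihood, a principle developed in [2]. The treatment of the minimum is analogous to that of Gaussian maxima in [3]. Here the perturbation is chosen to move a ranking along a geodesic of the Kendall metric.

Sections 2 and 3 describe the model and the algorithm. The lower bounds are proved in Section 4 and the matching constructions in Section 5. Section 6 discusses the assumptions, and Section 7 summarizes.

## 2 Fully nested Archimedean copulas

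In this work, a *generator* is the Laplace transform of a distribution on $(0,\infty)$, so it is completely monotone. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $d$ or the generators.

**Definition 1.** Let $d\ge3$, and let $\psi_2,\dots,\psi_d$ be generators satisfying the *sufficient nesting condition*: each $\varphi_j=\psi_{j+1}^{-1}\circ\psi_j$ has a completely monotone derivative. Put $\mathcal C_1=u_1$ and
$$\mathcal C_j=\psi_j\big(\psi_j^{-1}(\mathcal C_{j-1})+\psi_j^{-1}(u_j)\big),\qquad j=2,\dots,d.$$
Then $\mathcal C_d$ is a *fully nested Archimedean copula* ($d$-FNAC). Its *structure* is the binary tree whose forks have the leaf sets $\{1,\dots,j\}$, $j=2,\dots,d$.

We use McNeil's representation [11]. Let $V_d$ have Laplace transform $\psi_d$. Given $V_{j+1},\dots,V_d$, let $V_j$ have Laplace transform $\exp(-V_{j+1}\varphi_j)$. Put $V_1=V_2$ and $\psi_1=\psi_2$. If $E_1,\dots,E_d$ are independent standard exponential variables, independent of these *frailties*, then the variables $U_j=\psi_j(E_j/V_j)$ have joint distribution function $\mathcal C_d$. Integrating out one frailty at a time gives
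$$P(U_i\le u\mid V_j)=\exp\big(-V_j\psi_j^{-1}(u)\big),\qquad i\le j. \tag{1}$$
Consequently, for $i<j$ and $L=-\log V_j$,
$$X:=\log\psi_j^{-1}(U_j)=L+W,\qquad Y_i:=\log\psi_j^{-1}(U_i)=L+W', \tag{2}$$
where $L,W,W'$ are independent and $W,W'$ have the density $f(w)=\exp(w-e^w)$. Moreover, $W$ is independent of all frailties and of $U_1,\dots,U_{j-1}$ jointly.

The pair $(U_i,U_j)$ has the Archimedean copula generated by $\psi_j$. Its Kendall's tau $\tau(\psi_j)$ is non-increasing in $j$ [6, Lemma 1].

The *Gumbel* generator $\exp(-x^{1/\theta})$, $\theta\ge1$, has Kendall's tau $1-1/\theta$. Gumbel generators can be nested along any tree if $\theta$ increases away from the root.

## 3 Structure determination from a sample

Consider $n\ge2$ independent observations, arranged in $d$ columns. For $x,y\in\mathbb R^n$ without ties, let $D(x,y)$ be the number of pairs of indices that $x$ and $y$ order differently. This is the Kendall metric on rankings. Write $D_{ij}$ for the distance between columns $i$ and $j$. The sample Kendall's tau is
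$$\hat\tau_{ij}=1-\frac{4D_{ij}}{n(n-1)}.$$
For $i<j$, the mean $\mu_j=ED_{ij}=n(n-1)(1-\tau(\psi_j))/4$ is non-decreasing in $j$.

**Definition 2.** A *linkage* is a symmetric function $g$ of any finite number of real arguments that lies between their minimum and their maximum. Fix $\beta\ge0$. A linkage is *moderate* if it never exceeds the mean of its arguments plus $\beta$ times their standard deviation.

The maximum gives single linkage. The minimum (complete linkage) and the mean (average linkage) are moderate. So is the median if $\beta\ge1$.

**Algorithm 1.** Tau-clustering [5, 6]

```
Input: the sample Kendall correlation matrix and a linkage g
  1. Start with d singleton clusters.
  2. Merge two clusters for which g, applied to all sample taus
     between them, is largest.
  3. Repeat Step 2 until one cluster remains.
Output: the binary tree of merges
```

**Definition 3.** An estimator of the structure is *rank-based* if it uses the data only through the ranks within columns. It may be randomized and may know the generators. Its *success probability* is the probability that it returns the true labelled tree when the columns are presented in uniformly random order.

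The random order prevents an estimator from reading the answer off the labels, and it lets us allow any tie-breaking rule in Step 2. If ties are broken uniformly at random, the success probability of Algorithm 1 is the same for every order.

## 4 Limits of the tau-clustering approach

The main theorem needs three lemmas. The first applies to every rank-based estimator and also settles the case of almost comonotone columns.

Let $V$ denote all frailties of all observations, and let $R_j$ be the rank vector of column $j$. Given $V$, the $R_j$ are independent. The conditional law $P_j$ of $R_j$ depends only on the $n$ values of $V_j$ and charges every permutation. Let $h_j$ be the expected Shannon entropy of $P_j$.

**Lemma 1.** Let $5\le m\le d$ and $r=\lfloor(m-1)/2\rfloor$. Every rank-based estimator has success probability at most
$$\frac{4h_m}{r\log r}+e^{-\sqrt r/4}.$$
Moreover, $h_m\le\min\{n\log n,\ \mu_m\log n+2\}$.

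*Proof.* By (1), the conditional expectation of $P_j$ given the values of $V_{j+1}$ is $P_{j+1}$. Hence the Kullback–Leibler divergence $\mathrm{KL}_j=\mathrm{KL}(P_j\,\|\,P_{j+1})$ satisfies $E\,\mathrm{KL}_j=h_{j+1}-h_j$. For $J=\{2,4,\dots,2r\}$, telescoping gives $E\sum_{j\in J}\mathrm{KL}_j\le h_m$.

Reveal $V$ to the estimator. Reveal also the order of the columns, up to the $r$ transpositions $(j,j+1)$, $j\in J$. There remain $2^r$ equally likely, different trees. Identifying the true one amounts to solving $r$ independent tests of $P_j\otimes P_{j+1}$ against $P_{j+1}\otimes P_j$.

By Jensen's inequality, the Hellinger affinity of $P_j$ and $P_{j+1}$ is at least $e^{-\mathrm{KL}_j/2}$. The affinity of the two products is therefore at least $e^{-\mathrm{KL}_j}$. By Le Cam's inequality [18, Lemma 2.3], the optimal test errs with probability at least $e^{-2\mathrm{KL}_j}/4$. So the conditional success probability is at most
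$$\prod_{j\in J}\Big(1-\tfrac14e^{-2\mathrm{KL}_j}\Big)\le\exp\Big(-\frac r4\exp\Big(-\frac2r\sum_{j\in J}\mathrm{KL}_j\Big)\Big).$$
This is at most $e^{-\sqrt r/4}$ unless $\sum_J\mathrm{KL}_j>(r/4)\log r$. Markov's inequality gives the first claim.

Clearly $h_m\le\log n!$. Conditional independence also shows that $h_m$ is at most the conditional entropy of $R_m$ given $R_{m-1}$. For a fixed permutation $\pi'$ and $0<x<1$,
$$\sum_\pi x^{D(\pi,\pi')}=\prod_{k=1}^n(1+x+\dots+x^{k-1})\le(1-x)^{-n}.$$
Gibbs' inequality with $x=1/n$ yields $h_m\le\mu_m\log n+2$. □

**Theorem 1.** For every $d$-FNAC, every rank-based estimator has success probability at most $Cn/d$.

*Proof.* We may assume $d\ge5$ and $n\le d$. Apply Lemma 1 with $m=d$ and $h_d\le n\log d$. □

Next we identify the scale on which $D_{ij}$ fluctuates. Call the intervals $[k,k+1)$, $k\in\mathbb Z$, *cells*. For fixed $j$, put
$$p_k=P(L\in[k,k+1)),\qquad s_j^2=n^2\sum_kp_k^2+n^3\sum_kp_k^3 .$$
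From now on, subscripts $a,b$ on the variables in (2) denote observations, and $Q_a=|W_a|+|W'_a|$.

**Lemma 2.** For $i<j$,
$$\operatorname{Var}D_{ij}\le Cs_j^2,\qquad \mu_j\le Cs_j^2,\qquad \mu_j\le C\sqrt n\,s_j .$$
For $j\ge3$, also $s_{j-1}\le Cs_j$.

*Proof.* If observations $a,b$ are discordant, then $|L_a-L_b|\le Q_a+Q_b$. By Hölder's inequality, $\sum_kp_kp_{k+t}\le\sum_kp_k^2$ and $\sum_kp_kp_{k+t}p_{k+t'}\le\sum_kp_k^3$ for all $t,t'$. Condition on the $Q_a$, which are independent of the $L_a$ and have all moments, and sum over the possible differences of cell indices. This gives
$$P(\{1,2\}\text{ discordant})\le C\sum_kp_k^2,\qquad P(\{1,2\},\{1,3\}\text{ both discordant})\le C\sum_kp_k^3. \tag{3}$$
The first three bounds follow, since disjoint pairs are independent and $(\sum p_k^2)^2\le\sum p_k^3$.

Let $q_k^{(j)}=P(\log\psi_j^{-1}(U)\in[k,k+1))$ for a uniform variable $U$. By (2),
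$$cp_k\le q_k^{(j)}\le\sum_tp_{k-t}P(|W-t|\le1). \tag{4}$$
Hence $p$ and $q^{(j)}$ have comparable $\ell^2$ and $\ell^3$ norms.

The function $\varphi_{j-1}$ is increasing and concave, with $\varphi_{j-1}(0)=0$. So $x\mapsto\log\varphi_{j-1}(e^x)$ is 1-Lipschitz and maps each cell into at most two cells. Thus $q^{(j)}$ arises from $q^{(j-1)}$ by splitting each mass into at most two pieces and then merging pieces. It follows that
$$\sum_k(q_k^{(j)})^r\ge2^{1-r}\sum_k(q_k^{(j-1)})^r,\qquad r=2,3,$$
which proves the last bound. □

Let $\mathcal F_j$ be the $\sigma$-field generated by $V$ and columns $1,\dots,j$. The next lemma says that a minimum of Kendall distances can be lowered by a multiple of $s_j\sqrt{\log n}$ at the cost of a small power of $n$ in probability.

**Lemma 3.** There is an absolute constant $\gamma>0$ such that the following holds for all large $n$. Let $2\le j\le\min(d,n)$ and $s_j\ge n^{1/10}$. Let $\emptyset\ne I\subset\{1,\dots,j-1\}$ and $K=\min_{i\in I}D_{ij}$. Then there is an event $\mathcal G$ with $P(\mathcal G^c)\le Cn^{-1/15}$ such that, for every $\mathcal F_{j-1}$-measurable $H$,
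$$P\big(\mathcal G\cap\{K<H+\gamma s_j\sqrt{\log n}\}\mid\mathcal F_{j-1}\big)\le n^{1/10}\,P(K<H\mid\mathcal F_{j-1}).$$

*Proof.* Write $s=s_j$, and regard $L,X,Y_i$ as vectors in $\mathbb R^n$. Then $D_{ij}=D(X,Y_i)$.

*Step 1: the perturbation.* Let $N_k$ be the number of $L_a$ in cell $k$, and put
$$M_k=(N_k-1)_+,\qquad S^2=\sum_kN_kM_k^2.$$
Since $N_kM_k^2=N_k(N_k-1)(N_k-2)+N_k(N_k-1)$, we have $ES^2\ge s^2/2$ for large $n$.

Removing one observation decreases $S^2$ by at most $3N'^2$, where $N'$ counts the other observations in its cell. Put $\lambda_k=np_k$, so that $\lambda_k\le s^{2/3}$. The Efron–Stein inequality [1, Section 3.1] gives
$$\operatorname{Var}S^2\le C\sum_k(\lambda_k^2+\lambda_k^5)\le Cs^{10/3}.$$
Hence $P(S<s/2)\le Cs^{-2/3}\le Cn^{-1/15}$. In the rest of this step and in Steps 2 and 3, we condition on a value of $L$ with $S\ge s/2$.

Let $\eta\in(0,1)$ be an absolute constant, to be fixed in Step 3, and put $\kappa=\eta\sqrt{\log n}/S$. Let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope $\delta_k=\kappa M_k$ on cell $k$. Since $M_k\le S^{2/3}$, all slopes are at most $n^{-1/40}$ for large $n$. For $i\in I$, define a bijection $T_i$ of $\mathbb R^n$ by
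$$(T_ix)_a=x_a-\Phi(x_a)+\Phi(Y_{ia}).$$
The right side is strictly increasing in $x_a$ and non-decreasing in $Y_{ia}$. So a pair that $x$ and $Y_i$ order alike keeps its order in $T_ix$. Outside a null set of ties, this means that
$$D(T_ix,Y_i)=D(x,Y_i)-D(x,T_ix). \tag{5}$$

*Step 2: many pairs are reversed.* Fix $i$ and suppress it in $Y_i$. Suppose that $L_a$ and $L_b$ lie in cell $k$. Given $L$, the variables $X_a,X_b,Y_a,Y_b$ are independent, and their densities are at least $c$ on this cell. Consider the event that all four lie in the cell and
$$0<X_a-X_b<\delta_k/3,\qquad Y_b-Y_a>1/3.$$
It has probability at least $c\delta_k$, and on it $T_i$ reverses the pair $\{a,b\}$.

Let $Z_k$ count the reversed pairs whose two $L$-values lie in cell $k$, and let $Z=\sum_kZ_k$. Then $Z\le D(X,T_iX)$ and
$$EZ\ge c\kappa S^2=c\eta S\sqrt{\log n}.$$

Following Hoeffding's device [8], partition the pairs in cell $k$ into at most $N_k$ matchings. Within a matching, the reversal indicators are independent. Put $t=1/\max_kN_k$. Hölder's inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$ give $Ee^{-tZ_k}\le e^{-tEZ_k/2}$. The $Z_k$ are independent and $\max_kN_k\le1+S^{2/3}$, so
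$$P(Z\le EZ/4)\le e^{-tEZ/4}\le e^{-c\eta S^{1/3}}.$$
Thus, with $\gamma$ a small multiple of $\eta$ and for large $n$,
$$P\big(D(X,T_iX)<\gamma s\sqrt{\log n}\mid L\big)\le n^{-2}. \tag{6}$$

*Step 3: the change in likelihood is small.* Let $F(x)=\prod_af(x_a-L_a)$ and $J_i(x)=F(T_ix)\det T_i'(x)/F(x)$. With $\Delta_a=\Phi(Y_a)-\Phi(X_a)$, we have $\log J_i(X)=\sum_a\xi_a$, where
$$\xi_a=\log(1-\Phi'(X_a))+\Delta_a-e^{W_a}(e^{\Delta_a}-1).$$
These terms are independent. Put
$$\zeta_a=-\Phi'(X_a)+\Delta_a(1-e^{W_a}),\qquad \Gamma_a=\Phi'(X_a)+|\Delta_a|\,(1+e^{W_a}+e^{W_a'}).$$
Since $f'(w)=(1-e^w)f(w)$, the mean of $\zeta_a$ given $Y_a$ is
$$\int\frac{d}{dx}\big[(\Phi(Y_a)-\Phi(x))f(x-L_a)\big]\,dx=0.$$
Also, $W_a+\Delta_a$ lies between $W_a$ and $W'_a$. Taylor's formula therefore gives
$$|\zeta_a|\le\Gamma_a,\qquad \xi_a\ge\zeta_a-\Gamma_a^2.$$

The variable $\Theta_a=1+Q_a(1+e^{W_a}+e^{W'_a})$ has all moments. If $L_a$ lies in cell $k$, then
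$$\Gamma_a\le\kappa\,\Theta_a\max_{|t|\le Q_a+1}M_{k+t}.$$
For every $t$, Hölder's inequality gives $\sum_kN_kM_{k+t}^2\le\sum_kM_k^2+\sum_kM_k^3=S^2$. Bounding the squared maximum by the sum of squares, we obtain
$$\sum_aE\Gamma_a^2\le\kappa^2S^2\,E\big[\Theta_1^2(2Q_1+3)\big]=C\eta^2\log n.$$

Since $\Gamma_a\le n^{-1/40}\Theta_a$, Markov's inequality with a high moment shows that $P(\max_a\Gamma_a>1/60)\le n^{-3}$ for large $n$. Put $\tilde\xi_a=(\zeta_a-\Gamma_a^2)\mathbf 1\{\Gamma_a\le1/60\}$. Then
$$|30\tilde\xi_a|\le1,\qquad E\tilde\xi_a\ge-61E\Gamma_a^2,\qquad E\tilde\xi_a^2\le4E\Gamma_a^2.$$
Hence $Ee^{-30\tilde\xi_a}\le1+CE\Gamma_a^2$, and
$$P\Big(\sum_a\tilde\xi_a<-\tfrac1{10}\log n\Big)\le n^{-3+C\eta^2}.$$
Fix $\eta$ so that $C\eta^2\le1/2$. For large $n$, we conclude that
$$P\big(J_i(X)<n^{-1/10}\mid L\big)\le n^{-2}. \tag{7}$$

*Step 4: combining the maps.* Let $\mathcal G$ be the event that $S\ge s/2$ and that neither the event in (6) nor the event in (7) occurs for any $i\in I$. Since $\#I\le n$, we have $P(\mathcal G^c)\le Cn^{-1/15}$.

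Condition on $\mathcal F_{j-1}$. This fixes $H$, the $Y_i$ and the $T_i$, while $X$ has density $F$. Let $A_i$ be the set of values $x$ of $X$ for which $\mathcal G$ holds, $K<H+\gamma s\sqrt{\log n}$, and $i$ is the smallest index in $I$ that minimizes $D(x,Y_i)$.

For $x\in A_i$ and $i'\in I$, the triangle inequality gives
$$D(T_ix,Y_{i'})\ge D(x,Y_{i'})-D(x,T_ix).$$
By (5), equality holds for $i'=i$. So $i$ is still the smallest minimizing index at $T_ix$, and the minimum there is less than $H$. The sets $T_iA_i$ are therefore disjoint up to null sets, and
$$P(K<H\mid\mathcal F_{j-1})\ge\sum_i\int_{T_iA_i}F=\sum_i\int_{A_i}J_iF\ge n^{-1/10}\sum_i\int_{A_i}F.$$
This is the claim. □

We can now prove the main result. Its constants may depend on $\beta$.

**Theorem 2.** Let $g$ be the maximum or a moderate linkage. There are constants $c,C>0$ such that, for every $d$-FNAC and every $n\le cd^2/\log d$, the success probability of Algorithm 1 is at most $C/\sqrt{\log d}$.

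*Proof.* We may assume that $d$ is large and, by Theorem 1, that $n\ge\sqrt d$. Put $m=\lceil A\sqrt{n\log n}\rceil$, where $A\ge1$ is a constant chosen at the end. If $c$ is small enough in terms of $A$, then $2m\le\min(d,n)$.

If $\mu_m\le n^{1/4}$, Lemma 1 bounds the success probability by $Cn^{-1/4}$. So assume $\mu_m>n^{1/4}$. By Lemma 2, $s_j\ge n^{1/10}$ for all $j\ge m$.

Define
$$H_j=\frac{n(n-1)}4\big(1-g(\hat\tau_{1j},\dots,\hat\tau_{j-1,j})\big).$$
Let $K_j=\min_{i<j}D_{ij}$ if $g$ is the maximum, and $K_j=D_{j-1,j}$ otherwise. In the first case, $K_j=H_j$.

A successful run must at some step merge $\{1,\dots,j-2\}$ with $\{j-1\}$, while $\{j\}$ is still a singleton. Comparing this merge with the two merges of these clusters with $\{j\}$ shows that success implies
$$K_j\ge H_{j-1},\qquad 3\le j\le d. \tag{8}$$

For $m<j\le2m$, let $\mathcal G_j$ be the event of Lemma 3 for $K_j$. Let $\mathcal B_j\in\mathcal F_{j-1}$ be the event that (8) holds at all indices strictly between $m$ and $j$. The events $\mathcal B_j\cap\{K_j<H_{j-1}\}$ are disjoint. Lemma 3 therefore gives
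$$\sum_{j=m+1}^{2m}P\big(\mathcal B_j\cap\mathcal G_j\cap\{K_j<H_{j-1}+\gamma s_j\sqrt{\log n}\}\big)\le n^{1/10}. \tag{9}$$

Put $\omega=(\log n)^{1/4}$. Call $j$ *regular* if $\mathcal G_j$ holds and
$$|D_{j-1,j}-\mu_j|\le\omega s_j,\qquad \frac1{j-2}\sum_{i\le j-2}(D_{i,j-1}-\mu_{j-1})^2\le\omega^2s_j^2.$$
By Lemmas 2 and 3, each $j$ is irregular with probability at most $C/\omega^2$. Combine this with (9) and Markov's inequality. Outside an event of probability $C/\sqrt{\log n}$, success implies that at least $m/2$ indices $j\in(m,2m]$ are regular and satisfy
$$K_j\ge H_{j-1}+\gamma s_j\sqrt{\log n}. \tag{10}$$
We show that this is impossible.

Suppose first that $g$ is the maximum, and put $y_j=H_j$. This sequence is non-decreasing by (8). At a regular index, Lemma 2 gives $y_j\le D_{j-1,j}\le C\sqrt n\,s_j$.

Suppose next that $g$ is moderate, and put $y_j=\mu_j$. This sequence is also non-decreasing, and $y_j\le C\sqrt n\,s_j$. At a regular index,
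$$K_j\le\mu_j+\omega s_j,\qquad H_{j-1}\ge\mu_{j-1}-(1+\beta)\omega s_j.$$

Since $\omega=o(\sqrt{\log n})$, in both cases a regular index satisfying (10) has
$$y_j-y_{j-1}\ge\frac\gamma2s_j\sqrt{\log n}\ge\max\Big\{1,\ c_1\sqrt{\frac{\log n}n}\,y_j\Big\},$$
where $c_1>0$ does not depend on $A$. After the first such index, $y_j\ge1$. Each later one multiplies $y_j$ by at least $\exp(c_1\sqrt{(\log n)/n})$. As $0\le y_j\le n^2$, we obtain
$$\Big(\frac m2-1\Big)c_1\sqrt{\frac{\log n}{n}}\le2\log n.$$
This is false for $A=1+5/c_1$ and large $n$. Finally, $\log n\ge\frac12\log d$. □

## 5 Attainment of the bounds

Both lower bounds are attained in the Gumbel family.

**Lemma 4.** Let $D$ be the number of discordant pairs among $n$ observations from a bivariate Gumbel copula with parameter $\theta$, and let $\mu=ED=n(n-1)/(4\theta)$. For $0<x\le1/\theta$,
$$P(|D-\mu|>x\mu)\le2e^{-cnx^2}+C\Big(\frac{\theta}{nx}\Big)^4.$$

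*Proof.* Put $\varepsilon=1/(2\theta)$. The Hoeffding decomposition reads
$$\binom n2^{-1}D-\varepsilon=\frac2n\sum_a(\pi_a-\varepsilon)+R.$$
Here $\pi_a\in[0,1]$ is the conditional probability that observation $a$ is discordant with an independent observation, and $R$ is a degenerate $U$-statistic with a bounded kernel.

The variable $X=\theta\log(-\log U)$ has density at most $1/\theta$. So (4) gives $p_k\le C/\theta$, and (3) gives $E\pi_a^2\le C\varepsilon^2$. By Bernstein's inequality, the linear term exceeds $x\varepsilon/2$ in absolute value with probability at most $2e^{-cnx^2}$.

In the expansion of $ER^4$, a term vanishes if some observation occurs in it only once. The remaining terms involve at most four observations, so $ER^4\le Cn^{-4}$. Markov's inequality completes the proof. □

**Theorem 3.** For every binary tree with $d$ leaves, there is a Gumbel HAC with this structure for which Algorithm 1, with any linkage and any $n\ge Cd^2/\log d$, has success probability at least $1-C/d$.

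*Proof.* Assume that $d$ is large. Give the forks the distinct parameters $d^{k/(4d)}$, $k=0,\dots,d-2$, increasing away from the root. Each pair of leaves has the Gumbel copula of its youngest common ancestor [6, Lemma 3].

Apply Lemma 4 with $x=(\log d)/(10d)$. With probability at least $1-C/d$, every $D_{ij}$ lies between $1-x$ and $1+x$ times its mean. Since $(1+x)/(1-x)<d^{1/(4d)}$, a pair with a larger parameter then always has a larger sample tau.

Suppose that the current clusters are subtrees of the true tree. All pairs of leaves taken from two given clusters have the same youngest common ancestor. Among the forks not yet formed, the one with the largest parameter has two current clusters as its children. Since $g$ lies between the minimum and the maximum, these two are merged next. Induction finishes the proof. □

To attain Theorem 1, we exploit the rare observations whose frailty jumps between two nearby forks. The order of the columns is refined in rounds, and each round uses only observations with a jump in the relevant window. Localizing change points in this way is also used in ranking problems [16].

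For the rest of this section, $d$ is large, $o(1)$ refers to $d\to\infty$, and the auxiliary symbols of Section 4 are reused. Put
$$\rho=e^{1/2500},\qquad \delta=\frac{\log d}{20d},\qquad M=\lceil25\log d\rceil.$$
Define *levels* $t_1=t_2>\dots>t_d=(\log d)/40$ by
$$t_j-t_{j+1}=\max\big\{\delta,\ d^{-1/4}\rho^{-\min(j-2,\,d-1-j)}\big\},\qquad 2\le j<d.$$
The intervals $[t_{j+1},t_j]$ are called *gaps*. The lengths of adjacent gaps differ by a factor of at most $\rho$.

Consider the Gumbel FNAC with parameters $\theta_j=e^{t_j}$. They satisfy $d^{1/40}\le\theta_j\le d^{1/10}$. With $B_j=\theta_j^{-1}\log V_j$,
$$Z_j:=-\log(-\log U_j)=B_j+G_j/\theta_j,$$
where the $G_j=-\log E_j$ are independent standard Gumbel variables. The sequence $B_d,B_{d-1},\dots,B_1$ has independent increments. For $t_i>t_j$, the variable
$$y_{ij}=\theta_i(B_i-B_j)$$
is distributed as $\log S$, where $S$ has Laplace transform $\exp(-x^\alpha)$ with $\alpha=e^{-(t_i-t_j)}$.

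**Lemma 5.** If $0<u=t_i-t_j\le d^{-1/4}$, then

(a) $P(|y_{ij}|>1/10)\le Cu$;

(b) $P(10\le y_{ij}\le11)\ge cu$;

(c) $P(y_{ij}<-d^{-1/10})\le\exp(-d^{1/10}/4)$.

*Proof.* We have $E(e^{-S}-e^{-1})^2=e^{-2^\alpha}-e^{-2}\le Cu$, which gives (a).

The variable $S$ is the sum of the points of a Poisson process that has on average $x^{-\alpha}/\Gamma(1-\alpha)$ points above $x$. With probability at least $cu$, exactly one point lies in $[e^{10},2e^{10}]$. Independently, the points outside this interval sum to at most 2 with probability $1-o(1)$, by (a). This proves (b).

For (c), put $\epsilon=d^{-1/10}$ and $\lambda=d^{1/5}$. Then $\lambda^\alpha\ge\lambda(1-u\log\lambda)$, so
$$P(S<e^{-\epsilon})\le\exp(\lambda e^{-\epsilon}-\lambda^\alpha)\le e^{-\lambda\epsilon/4}.\qquad\square$$

**Lemma 6.** Let $\delta/2\le\kappa\le d^{-1/3}$, and suppose that numbers $\hat t_l$ with $|\hat t_l-t_l|\le\kappa$ are given for all columns $l$. From the ranks of $N=\lceil C_0\kappa^{-1}\log d\rceil$ new observations, one can compute estimates that all have error at most $\kappa/2$, with probability at least $1-1/d$. Here $C_0$ is an absolute constant.

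*Proof.* *Step 1: reduction to comparisons.* For each pair of columns, we will declare which has the higher level. It suffices to be correct whenever the levels differ by more than $\kappa/2$. Indeed, let $w$ columns be declared higher than $l$. Then at most $w$ of the $t_i$ exceed $t_l+\kappa/2$, and at least $w+1$ are at least $t_l-\kappa/2$. Hence $|t_{w+1}-t_l|\le\kappa/2$.

If $|\hat t_l-\hat t_{l'}|>2\kappa$, the given estimates order the pair correctly. For the other pairs, we use the test below. In its analysis, we may assume $\kappa/2<t_l-t_{l'}\le4\kappa$. We show that it then errs with probability at most $d^{-3}$.

*Step 2: the test.* Let $\hat t$ be one of $\hat t_l,\hat t_{l'}$. Let $a_1,\dots,a_M$ be the columns with the smallest estimates above $\hat t+4\kappa$, in increasing order. Let $b_1,\dots,b_M$ be those with the largest estimates below $\hat t-4\kappa$, in decreasing order. If there are too few such *reference columns*, decide arbitrarily.

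For one observation, let $\hat U_i$ be its rank in column $i$ among the new observations, divided by $N$. Put
$$\chi(i,j)=\mathbf 1\{1/4\le\hat U_j<\hat U_i\le3/4\}.$$
Call the observation a *witness* if
$$\sum_{k\le m}\chi(a_k,b_k)\ge\frac{3m}4\qquad\text{for all }m\le M.$$
Let $T$ be the sum of $\chi(l,l')-\chi(l',l)$ over all witnesses. Declare $l$ higher if $T>0$ and $l'$ higher if $T<0$.

We first check that the reference columns exist and are close. Some gap between $t_{l'}$ and $t_l$ has length at most $4\kappa$. Passing from a gap to the next increases the length by at most $\rho-1$ times the length just passed. So every gap meeting $[\hat t-5\kappa,\hat t+5\kappa]$ has length at most $4\kappa+10(\rho-1)\kappa\le5\kappa$.

The $M$ gaps at either end have length at least $d^{-1/4}\rho^{-M}>5\kappa$, so they miss this interval. Hence there are at least $M$ levels beyond it on each side, and their columns are eligible as references. The $m$-th such level is within $5\kappa m\rho^m$ of the interval. Allowing for the errors in the estimates, we obtain
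$$t_{b_m}<t_{l'}<t_l<t_{a_m},\qquad t_{a_m}-t_{b_m}\le24\kappa m\rho^m\le d^{-1/4}. \tag{11}$$

*Step 3: single comparisons.* Put $\epsilon=d^{-1/8}$. Since $N\ge d^{1/3}$, the Dvoretzky–Kiefer–Wolfowitz inequality [10] shows that all entries satisfy $|\hat U_i-U_i|\le\epsilon$, except with probability $2d\exp(-2d^{1/12})$. On this event, $\chi^-\le\chi\le\chi^+$, where
$$\chi^\pm(i,j)=\mathbf 1\{U_j\ge1/4\mp\epsilon,\ \ U_i-U_j>\mp2\epsilon,\ \ U_i\le3/4\pm\epsilon\}.$$
Given $V$, the $U_i$ are independent, with densities at most $C\theta_i$ on $[1/5,4/5]$. So $\chi^\pm$ differ from the indicator with $\epsilon=0$ with conditional probability $O(d^{-1/40})$, uniformly in $V$.

Let $0<u=t_i-t_j\le d^{-1/4}$. Given $V$, the pair $\theta_j(Z_i-B_j,\,Z_j-B_j)$ equals $(e^{-u}(y_{ij}+G_i),\,G_j)$. Its law is within total variation distance $o(1)$ of that of $(e^{-u}y_{ij}+G_i,\,G_j)$, uniformly in $V$. This has three consequences.

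1. If $y_{ij}\le1/10$, then $P(\chi^+(i,j)=1\mid V)\le3/5$.
2. If $y_{ij}\ge7$ and $B_i,B_j\in[-0.1,0.6]$, then $P(\chi^-(i,j)=1\mid V)\ge0.99$.
3. If $y_{ij}\ge-d^{-1/10}$, then $E[\chi^-(i,j)-\chi^+(j,i)\mid V]\ge-o(1)$.

For the first two, note that $G_j-G_i$ is standard logistic. For the second, also use that $\theta_j\to\infty$ and that $Z\in[-0.2,0.7]$ forces $U$ into the interior of $[1/4,3/4]$.

For the third, replace the shift $e^{-u}y_{ij}$ by its positive part $v$. This costs $o(1)$ in total variation. The Gumbel density $f_G$ is log-concave, so $f_G(z-v)f_G(z')\ge f_G(z'-v)f_G(z)$ for $z>z'$. Integrate this over the set where $z>z'$ and both lie in the interval corresponding to $[1/4,3/4]$.

*Step 4: counting witnesses.* Define upper and lower witnesses by using $\chi^+$ and $\chi^-$ in place of $\chi$.

Let $m_0$ be the first $m$ with $y_{a_mb_m}>1/10$, and put $m_0=M+1$ if there is none. By consequence 1 and Hoeffding's inequality, an observation is an upper witness with conditional probability at most $e^{-(m_0-1)/25}$. Lemma 5(a) and (11) give
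$$P(\text{upper witness})\le e^{-M/25}+C\kappa\sum_{m\ge1}m\rho^me^{-m/25}\le C\kappa. \tag{12}$$

Call an observation a *signal* if the following three events occur:

- $10\le y_{ll'}\le11$;
- $B_{l'}\in[0,1/2]$ and $|y_{l'b_m}|\le1/10$ for all $m$;
- $|y_{a_ml}|\le1/10$ for all $m$.

They are independent because $B$ has independent increments. The first has probability at least $c\kappa$ by Lemma 5(b). The other two have probability at least $c$, by Lemma 5(a), (11) and the fact that $B_{l'}=Z_{l'}-G_{l'}/\theta_{l'}$ is asymptotically standard Gumbel.

For a signal, consequence 2 applies to $(l,l')$ and to every $(a_m,b_m)$. By Doob's maximal inequality for reverse martingales, the running average of i.i.d. Bernoulli$(0.01)$ variables ever exceeds $1/4$ with probability at most $0.04$. Therefore
$$P(\text{signal and lower witness})\ge c\kappa. \tag{13}$$

*Step 5: the error probability.* Combine (12), (13), binomial tail bounds and Lemma 5(c). Except with probability $2e^{-c\kappa N}+o(d^{-3})$, the following hold:

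- there are at most $C\kappa N$ witnesses;
- at least $c\kappa N$ witnesses are signals;
- every observation has $y_{ll'}\ge-d^{-1/10}$.

These three statements depend only on $V$ and the reference columns. Condition on these.

Let $T^-$ be the sum of $\chi^-(l,l')-\chi^+(l',l)$ over the witnesses. Its terms are conditionally independent and lie in $[-1,1]$. A signal contributes at least $0.9$ to the mean, by consequence 2 and because $\chi^-(l,l')\chi^-(l',l)=0$. Any other witness contributes at least $-o(1)$, by consequence 3. Hoeffding's inequality thus bounds the conditional probability of $T^-\le0$ by $e^{-c\kappa N}$.

Finally, $T\ge T^-$ on the event of Step 3. For large $C_0$, the test errs with probability at most $d^{-3}$. A union bound over the pairs finishes the proof. □

**Theorem 4.** For the Gumbel $d$-FNAC defined above, there is a rank-based estimator, using the list $t_1,\dots,t_d$, whose success probability for $n\ge Cd$ tends to one as $d\to\infty$.

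*Proof.* From the first $d$ observations, compute
$$\hat t_l=\log\frac{d(d-1)}{4\min_{i\ne l}D_{il}}.$$
Lemma 4 with $x=d^{-1/3}/2$ and a union bound show that, with probability $1-o(1)$, all these estimates have error at most $d^{-1/3}$.

Now apply Lemma 6 with $\kappa=2^{-r}d^{-1/3}$, $r=0,1,\dots$, as long as $\kappa\ge\delta/2$. Use new observations in each round. Their ranks among themselves are determined by the ranks in the full sample.

There are $O(\log d)$ rounds, so all succeed with probability $1-o(1)$. Together they use $O(\delta^{-1}\log d)=O(d)$ observations. The final errors are less than $\delta/2$, so they determine the level of every column and hence the tree. □

## 6 Discussion

Since $d-1$ values of Kendall's tau must fit into $[0,1]$, one might expect tau-clustering to need order $d^2\log d$ observations. Theorem 3 saves a factor $\log^2d$ by spacing the values $1-\tau$ geometrically. Theorem 2 shows that no choice of completely monotone generators satisfying the nesting condition improves this order. By Theorem 3, fully nested trees are also the hardest binary trees in this sense, up to a constant.

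The restriction to ranks in Theorem 1 is essential. Take Gumbel parameters $\theta_j=d^{7(d-j)}$. By (2), $\theta_j(Z_i-Z_j)$ is standard logistic for $i<j$. With probability tending to one, all these variables have absolute values in $[d^{-3},d^3]$. If the margins are known, clustering the distances $|Z_i-Z_j|$ then recovers the tree from a single observation.

Our lower bounds have narrower assumptions than the population theorem of [6]. They concern fully nested trees, and they need complete monotonicity for the frailty representation, whereas [6] allows finite-order monotonicity. Theorem 2 also leaves out linkages that are neither moderate nor the maximum. The constants are not optimized, and the estimator of Theorem 4 is meant to establish the order, not for practical use.

## 7 Conclusion

For fully nested Archimedean copulas with completely monotone generators satisfying the sufficient nesting condition, we determined the smallest sample size at which the structure can be recovered under the most favourable generators. Its order is $d^2/\log d$ for tau-clustering with the standard linkages, and $d$ for the best rank-based estimator that knows the generators. It remains open to find the corresponding orders for each binary tree, and to decide whether finite-order monotonicity permits smaller samples.
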